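# An exact trade-off between rate and noise tolerance for ill-posed nondifferentiable stochastic convex optimization on bounded sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex program is ill-posed when its minimizing sequences need not converge, for instance because it has many solutions. Iterative regularization restores convergence by selecting the solution that minimizes a strongly convex outer function. Amini and Yousefian proved this for stochastic subgradients of finite variance, with the rate $O(N^{-1/2+\delta})$ for the inner objective. We determine which noise allows *any* algorithm to converge, and at what rate. We consider i.i.d. samples, a bounded convex set in a Hilbert space, and noise classes defined by tail domination.

Let $r_N$ be a regular rate, such as $N^{-1/2+\delta}$ with $0<\delta<1/2$, and let $\zeta_1,\zeta_2,\dots$ be independent copies of an integrable variable $\zeta\ge1$. An algorithm can have worst-case inner rate $O(r_N)$ under finite variance, and converge under all noise dominated by multiples of $\zeta$, if and only if
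$$\mathsf E\Big[\max_{k\le N}\zeta_k\Big]=O(Nr_N).$$
Necessity holds for linear perturbations of every ill-posed problem, even for convergence in distribution to an unspecified solution. Sufficiency is attained by one self-tuning mirror descent method. It uses the outer modulus of strong convexity but not $\zeta$, and it converges almost surely to the selected solution.

If no rate is required, a family of noise classes admits a convergent algorithm exactly when its members share a finite superlinear moment. A first moment alone is therefore insufficient for every algorithm. Neither restriction arises for well-posed problems.

## 1 Introduction

We study the stochastic convex program
$$\text{minimize } f(x)\triangleq\mathsf E[F(x,\xi)]\quad\text{subject to } x\in X,\tag{$P_f$}$$
with optimal value $f^*$ and solution set $X^*$. It is *well-posed*, in the sense of Tikhonov, if the diameter of $\{x\in X:f(x)\le f^*+\epsilon\}$ tends to zero with $\epsilon$. Otherwise it is *ill-posed*. For a continuous objective on a compact set, ill-posedness means that there is more than one solution.

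For an ill-posed problem, good objective values do not make the decisions settle. A standard remedy is to choose a strongly convex outer function and solve the selection problem
$$\text{minimize } h(x)\triangleq\mathsf E[H(x,\xi)]\quad\text{subject to } x\in X^*,\tag{$P_f^h$}$$
whose solution we denote by $x_h^*$.

Amini and Yousefian [1] developed the iterative regularized stochastic mirror descent method (IR-SMD) for this problem. Assuming bounded second moments, they proved that it converges to $x_h^*$ almost surely and in mean. They also proved that its expected inner gap is $O(N^{-1/2+\delta})$, where $\delta\in(0,1/2)$ is chosen by the user.

The problem itself, like the law of large numbers, needs only a first moment. This raises two questions. How much more than a first moment does convergence require? And does tolerating heavier noise force a method to be slower when the noise is light? We answer both by necessary and sufficient conditions that range over all algorithms.

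### 1.1 Example problems

**(i) Loss minimization with heavy-tailed features.** In [1], the hinge loss $\max\{0,1-b\langle a,x\rangle\}$ is the inner objective and the elastic net is the outer one. A sampled subgradient can be as large as the feature vector $a$, so heavy-tailed features give heavy-tailed noise. Our obstruction appears in this model with a single feature (Remark 2).

**(ii) Linear inverse problems with repeated measurements.** Here one observes i.i.d. unbiased measurements of $\mathcal Ax$ and seeks the solution of least norm. For deterministic noise, Bakushinskii's veto [4] says that an ill-posed equation has no convergent method that ignores the noise level. Harrach, Jahn and Potthast [12] showed that repeated measurements of finite variance lift the veto; see [5] for other statistical models. We show that it remains in force for integrable measurements (Corollary 2).

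### 1.2 Existing methods

**1.2.1 Stochastic selection.** Rates at both levels have been obtained by regularized extragradient [13] and conditional gradient methods [6, 10]. Kassing, Weissmann and Döring [14] prove strong convergence of regularized stochastic gradient descent for smooth objectives in Hilbert space. These works give sufficient conditions and assume at least two moments. The lower bounds in [19] concern what exact first-order methods achieve in finitely many steps.

**1.2.2 Optimization with heavy tails.** Under a moment of order $p\in(1,2]$, the dimension-free minimax rate for objective values is $N^{-(1-1/p)}$ [18]. Clipping is a standard tool for heavy tails [11]. On bounded sets, unclipped methods also attain this rate [9, 16], and AdaGrad does so without knowing $p$ [16].

The minimax bound limits an algorithm on heavy-tailed problems. Our bound limits it on problems with *bounded* noise, and assumes only that it eventually converges on the heavy-tailed ones.

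**1.2.3 Testing a mean.** Hiding a small mean in a rare large outcome goes back to Bahadur and Savage [3]. Dembo and Peres [7] characterized the hypotheses about a mean that can be decided with almost surely finitely many errors. Their criterion changes between moments of order $p>1$ and order one, so the qualitative first-moment obstruction for scalar tests is theirs. This is the closest precedent for our lower bounds.

**Table 1.** Guarantees for stochastic selection problems.

| Reference | Smoothness needed | Inner noise | Main guarantee | Noise condition shown necessary |
|---|---|---|---|---|
| [1] | no | two moments | convergence and inner rate | no |
| [13] | no | two moments | rates at both levels | no |
| [6, 10] | yes | sub-Gaussian | rates at both levels | no |
| [14] | yes | two moments | convergence and inner rate | no |
| This work | no | $\mathsf E\max_{k\le N}\zeta_k=O(Nr_N)$ | convergence; regular inner rate $r_N$ under finite variance | yes |

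### 1.3 Main contributions

In the setting of Section 2, we prove the following.

1. **The exact trade-off (Theorem 4).** A regular inner rate $r_N$ is compatible with convergence under noise dominated by $\zeta$ exactly when $\mathsf E\max_{k\le N}\zeta_k=O(Nr_N)$. A self-tuning IR-SMD converges almost surely to $x_h^*$ on every such noise class on which any algorithm with that rate converges to any solution.
2. **What $\delta$ buys (Corollary 1).** The rate $N^{-1/2+\delta}$ of [1] is compatible precisely with tails of order $t^{-p}$, where $p=2/(1+2\delta)$. No algorithm that converges under all noise with a $p$-th moment has a faster inner rate.
3. **The minimal assumption for convergence (Theorem 5).** A family of noise classes admits a convergent algorithm exactly when it has a common finite superlinear moment. In that case the original IR-SMD recursion, with one deterministic schedule, suffices.

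Throughout, the outer subgradients need only an integrable tail bound. Proposition 2 shows that the restrictions on the inner noise disappear for well-posed problems.

Section 2 gives the setting and Section 3 the method. Sections 4 and 5 prove convergence and rates. Section 6 contains the lower bounds and the characterizations. Three routine proofs are placed in the appendix.

**Notation.** $\mathcal X$ is a separable Hilbert space and $\|\cdot\|$ is any norm equivalent to its own, with dual norm $\|\cdot\|_*$. This includes $\mathbf R^n$ with an arbitrary norm. Convergence in $\mathcal X$ is in norm. The clipping of $g$ at level $B$ is $[g]_B=g\min\{1,B/\|g\|_*\}$. The variable $U$ is uniform on $(0,1)$. A *gauge* is a nondecreasing unbounded function $\ell:[1,\infty)\to[1,\infty)$.

## 2 Preliminaries

Fix a closed convex set $X\subset\mathcal X$ of diameter $R\in(0,\infty)$ and a number $\mu_h>0$. Let $\omega$ be differentiable and $\mu_\omega$-strongly convex on $X$, with an $L_\omega$-Lipschitz gradient. Define
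$$D(x,z)=\omega(z)-\omega(x)-\langle\nabla\omega(x),z-x\rangle,\qquad \mathcal P_X(x,d)=\operatorname*{argmin}_{z\in X}\{\langle d,z\rangle+D(x,z)\}.$$
Then $\frac{\mu_\omega}2\|x-z\|^2\le D(x,z)\le\frac{L_\omega}2\|x-z\|^2$.

For $x^+=\mathcal P_X(x,d)$, the optimality condition gives $D(x^+,z)\le D(x,z)-D(x,x^+)+\langle d,z-x^+\rangle$. Young's inequality then yields the standard estimate [17]
$$D(x^+,z)\le D(x,z)+\langle d,z-x\rangle+\frac{\|d\|_*^2}{2\mu_\omega}\qquad\text{for all }z\in X.\tag{1}$$

**Assumption 1 (Problem properties).** The samples $\xi_k,\tilde\xi_k$ are independent copies of $\xi$. The sampled subgradients $g_F(x,\xi)$ and $g_H(x,\xi)$ are jointly measurable. Their means $g_f(x)$ and $g_h(x)$ satisfy, for all $x,z\in X$,
$$f(z)\ge f(x)+\langle g_f(x),z-x\rangle,\qquad h(z)\ge h(x)+\langle g_h(x),z-x\rangle+\tfrac{\mu_h}2\|z-x\|^2 .$$

**Definition 1 (Noise classes).** An *envelope* is an integrable random variable $\zeta\ge1$. The class $\mathcal C(\zeta)$ consists of the problems satisfying Assumption 1 for which there are a constant $C\ge1$ and an envelope $\zeta'$ such that, for all $x\in X$ and $t\ge0$,
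$$\mathsf P(\|g_F(x,\xi)\|_*>t)\le\mathsf P(C\zeta>t),\qquad \mathsf P(\|g_H(x,\xi)\|_*>t)\le\mathsf P(\zeta'>t).$$
A problem satisfying Assumption 1 has *finite variance* if $\mathsf E\|g_F(x,\xi)\|_*^2\le C_F^2$ and $\mathsf E\|g_H(x,\xi)\|_*^2\le C_H^2$ on $X$, as in [1].

In either case $g_f$ and $g_h$ are bounded, so $f$ and $h$ are convex and Lipschitz on $X$. Weak compactness and strong convexity show that $x_h^*$ exists and is unique. Put $h^*=h(x_h^*)$ and $\Delta=\sup_Xh-\inf_Xh$.

**Definition 2 (Algorithms).** An *algorithm* returns, for each $N$, a point $\hat x_N\in X$ that depends measurably on a random seed and the first $N$ sample pairs. It may inspect the sampled functions and their subgradients at arbitrarily many points, but it does not know the law of $\xi$.

- It has *inner rate* $r$ if, for all $C_F,C_H$, there is a constant $K$ such that $\mathsf Ef(\hat x_N)-f^*\le Kr_N$ for every $N$ and every finite-variance problem with these constants.
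- It is *convergent* on a problem if $\hat x_N$ converges in distribution to a random point of $X^*$.

The first property is the type of guarantee proved in [1]. The second is deliberately weak, because it is used for the lower bounds.

For an envelope $\zeta$, define
$$q(u)=\inf\{t:\mathsf P(\zeta>t)\le u\},\qquad \tau(u)=\int_0^uq(v)\,dv .$$
On $(0,1)$ the function $q$ is nonincreasing and at least one, and $q(U)$ has the law of $\zeta$. Thus $\tau(u)$ is the largest part of the mean that an event of probability $u$ can carry.

**Lemma 1 (Properties of $\tau$).**

(a) The function $\tau$ is continuous, concave and nondecreasing, with $\tau(0)=0$ and $u\le uq(u)\le\tau(u)$. In particular, $\tau(\pi)\le\tau(u)(1+\pi/u)$ for $\pi\in[0,1]$ and $u\in(0,1]$.

(b) If $Y\ge0$ and $\mathsf P(Y>t)\le\mathsf P(C\zeta>t)$ for all $t$, then $\mathsf E[Y1_A]\le C\tau(\mathsf P(A))$ for every event $A$.

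(c) For independent copies $\zeta_k$ of $\zeta$,
$$(1-e^{-1})N\tau(1/N)\le\mathsf E\max_{k\le N}\zeta_k\le N\tau(1/N).$$

The next lemma replaces the analysis of the regularization path in [1]. The function $\psi$ is a version of the penalization gap of Attouch and Czarnecki [2].

**Lemma 2 (Vanishing regularization gap).** The function
$$\psi(\lambda)=\sup_{x\in X}\Big\{h^*-h(x)-\frac{f(x)-f^*}{\lambda}\Big\}$$
satisfies $0\le\psi\le\Delta$, and $\psi(\lambda)\to0$ as $\lambda\downarrow0$.

Both lemmas are proved in the appendix. We also use Kronecker's lemma: if $0<c_k\uparrow\infty$ and $\sum_k a_k/c_k$ converges, then $c_N^{-1}\sum_{k\le N}a_k\to0$.

## 3 Algorithm outline

The method takes a positive sequence $r_k$ as input and has a plain option (P) and a self-tuning option (S).

> **Algorithm 1 (IR-SMD, plain or self-tuning).**
> Choose $x_1\in X$. Set $\alpha=L_\omega/\mu_h$, $B_k=kr_k$ and $V_1=1$. For $k=1,2,\dots$:
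>
> 1. Sample $g_k=g_F(x_k,\xi_k)$ and $g_k'=g_H(x_k,\tilde\xi_k)$.
> 2. In Option P, set $\hat g_k=g_k$, $\hat g_k'=g_k'$ and $W_k=1$.
>    In Option S, set $\hat g_k=[g_k]_{B_k}$, $\hat g_k'=[g_k']_k$ and $W_k=V_k^2$.
> 3. Set $\lambda_k=r_kW_k$ and $\gamma_k=\alpha/(k\lambda_k)$, and update
> $$x_{k+1}=\mathcal P_X\big(x_k,\ \gamma_k(\hat g_k+\lambda_k\hat g_k')\big).$$
> 4. Set $s_k=\min\{1,\|g_k\|_*^2/B_k^2\}$ and $V_{k+1}=V_k+s_k$.
>
> After $N$ steps, return $\bar x_N=\sum_{k\le N}\lambda_k^{-1}x_k\big/\sum_{k\le N}\lambda_k^{-1}$.

Option P is the recursion of [1] with $\gamma_k\lambda_k$ of order exactly $1/k$. This boundary case is excluded in [1]; for smooth problems it appears in the mean-square analysis of [14].

Option S strengthens the regularization whenever it sees a sample that is large for the current iteration. Its counter $V_k$ is inspired by AdaGrad [8]. Raising such a counter to a power above $1/2$ to obtain summability is an idea of Li and Orabona [15].

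**Assumption 2 (Regular rates).** The sequence $\sqrt k\,r_k$ is nondecreasing, $k^\beta r_k$ is nonincreasing for some $\beta>0$, and $\sum_k(kr_k)^{-2}<\infty$.

We call such an $r$ *regular*. Examples are $k^{-1/2+\delta}$ for $0<\delta<1/2$, and $k^{-1/2}\ln(k+8)$.

Let $\mathcal F_k$ be generated by the samples drawn before iteration $k$, and let $\mathsf E_k$ denote the corresponding conditional expectation. Both $x_k$ and $\lambda_k$ are $\mathcal F_k$-measurable.

## 4 Convergence analysis

We begin with a bound that holds on every sample path and needs no monotonicity of $\lambda_k$. For sequences of vectors $y_k,\bar y_k$, consider the average
$$\frac1N\sum_{k\le N}\langle y_k-\bar y_k,x_h^*-x_k\rangle+\frac{\alpha}{\mu_\omega N}\sum_{k\le N}\frac{\|y_k\|_*^2}{k}.\tag{2}$$
Let $\mathcal E_N^f$ be its value for $(y_k,\bar y_k)=(\hat g_k,g_f(x_k))/\lambda_k$. Let $\mathcal E_N^h$ be its value for $(y_k,\bar y_k)=(\hat g_k',g_h(x_k))$. Put $\mathcal E_N=\mathcal E_N^f+\mathcal E_N^h$.

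**Lemma 3 (Pathwise bounds).** In both options, for every $N\ge1$,
$$\frac{D(x_{N+1},x_h^*)}{\alpha}\le\frac1N\sum_{k\le N}\psi(\lambda_k)+\mathcal E_N,\tag{3}$$
$$f(\bar x_N)-f^*\le\frac{N}{\sum_{k\le N}\lambda_k^{-1}}\,(\Delta+\mathcal E_N).\tag{4}$$

*Proof.* Write $D_k=D(x_k,x_h^*)$. Apply (1) with $d=\frac\alpha k(\hat g_k/\lambda_k+\hat g_k')$ and multiply by $k/\alpha$:
$$\frac k\alpha D_{k+1}\le\frac k\alpha D_k+\Big\langle\frac{\hat g_k}{\lambda_k}+\hat g_k',\,x_h^*-x_k\Big\rangle+\frac{\alpha}{\mu_\omega k}\Big(\frac{\|\hat g_k\|_*^2}{\lambda_k^2}+\|\hat g_k'\|_*^2\Big).$$
Assumption 1 and the bound $D_k\le\frac{L_\omega}2\|x_k-x_h^*\|^2$ give
$$\langle g_f(x_k),x_h^*-x_k\rangle\le f^*-f(x_k),\qquad \langle g_h(x_k),x_h^*-x_k\rangle\le h^*-h(x_k)-\frac{D_k}\alpha .$$
The last term changes the coefficient of $D_k$ to $(k-1)/\alpha$, so the distances telescope. Summing and dividing by $N$, we obtain
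$$\frac{D_{N+1}}\alpha+\frac1N\sum_{k\le N}\Big[\frac{f(x_k)-f^*}{\lambda_k}+h(x_k)-h^*\Big]\le\mathcal E_N .$$
Each bracket is at least $-\psi(\lambda_k)$, which proves (3). For (4), use $D_{N+1}\ge0$, $h(x_k)-h^*\ge-\Delta$ and the convexity of $f$. ∎

**Lemma 4 (Averaging the errors).** Let $x_k\in X$ and $\bar y_k$ be $\mathcal F_k$-measurable, and let $y_k$ be $\mathcal F_{k+1}$-measurable. Suppose that
$$\sum_k\frac{\mathsf E\|y_k\|_*^2}{k^2}<\infty\qquad\text{and}\qquad\frac1N\sum_{k\le N}\|\mathsf E_ky_k-\bar y_k\|_*\to0\quad\text{a.s.}$$
Then each of the two terms in (2) tends to zero almost surely.

*Proof.* The martingale differences $m_k=\langle y_k-\mathsf E_ky_k,x_h^*-x_k\rangle$ satisfy
$$\mathsf Em_k^2\le R^2\,\mathsf E\|y_k\|_*^2.\tag{5}$$
Hence the partial sums of $\sum_km_k/k$ form a martingale bounded in $L^2$, and they converge almost surely. The series $\sum_k\|y_k\|_*^2/k^2$ also converges almost surely. Apply Kronecker's lemma to both series. What remains of (2) is at most $\frac RN\sum_{k\le N}\|\mathsf E_ky_k-\bar y_k\|_*$ in absolute value. ∎

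The next result isolates what the schedule must achieve. Its main step bounds the clipping bias by the conditional mean of the observable quantity $s_k$.

**Proposition 1 (A convergence criterion).** Run either option on a problem in $\mathcal C(\zeta)$. Suppose that

(a) $\lambda_k\to0$ almost surely;

(b) $\mathsf E\sum_ks_k/W_k<\infty$;

(c) $\lim_{\epsilon\downarrow0}\limsup_{k\to\infty}\tau(\epsilon/k)/r_k=0$.

Then $\mathcal E_N\to0$ almost surely, and $x_N$ and $\bar x_N$ converge to $x_h^*$ almost surely and in mean.

*Proof.* We first apply Lemma 4 to the clipped samples, along the trajectory of whichever option is used.

*Outer samples.* For $t\ge0$,
$$\sum_{k\ge1}\min\{1,t^2/k^2\}\le\int_0^\infty\min\{1,t^2/v^2\}\,dv=2t.\tag{6}$$
Thus $y_k=[g_k']_k$ satisfies $\sum_k\mathsf E\|y_k\|_*^2/k^2\le2\mathsf E\zeta'$. Its bias satisfies $\|\mathsf E_ky_k-g_h(x_k)\|_*\le\mathsf E(\zeta'-k)_+\to0$. So Lemma 4 applies.

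*Inner samples.* Let $y_k=[g_k]_{B_k}/\lambda_k$ and $\bar y_k=g_f(x_k)/\lambda_k$. Then
$$\|y_k\|_*^2/k^2=s_k/W_k^2\le s_k/W_k,\tag{7}$$
so (b) gives the first hypothesis of Lemma 4.

Put $\pi_k=\mathsf E_ks_k$. This bounds the conditional probability that $\|g_k\|_*>B_k$. Apply Lemma 1(b) conditionally and then Lemma 1(a). For $\epsilon\in(0,1]$, we get
$$\|\mathsf E_ky_k-\bar y_k\|_*\le\frac{C\tau(\pi_k)}{r_kW_k}\le C\,\frac{\tau(\epsilon/k)}{r_k}\Big(1+\frac{k\pi_k}{\epsilon W_k}\Big).$$
By (b), $\sum_k\pi_k/W_k<\infty$ almost surely. Kronecker's lemma gives $N^{-1}\sum_{k\le N}k\pi_k/W_k\to0$. For small $\epsilon$, the sequence $\tau(\epsilon/k)/r_k$ is bounded by (c). Therefore, almost surely,
$$\limsup_N\frac1N\sum_{k\le N}\|\mathsf E_ky_k-\bar y_k\|_*\le C\limsup_k\frac{\tau(\epsilon/k)}{r_k}.$$
Letting $\epsilon\downarrow0$ verifies the second hypothesis of Lemma 4.

This proves $\mathcal E_N\to0$ in Option S. In Option P, condition (b) gives $\sum_k\mathsf P(\|g_k\|_*>B_k)<\infty$, and we also have $\sum_k\mathsf P(\|g_k'\|_*>k)\le\mathsf E\zeta'$. By the Borel–Cantelli lemma, clipping changes only finitely many summands of (2). Hence $\mathcal E_N\to0$ in this option too.

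Now (3), condition (a) and Lemma 2 give $x_N\to x_h^*$ almost surely. Since $\sum_k\lambda_k^{-1}=\infty$, the weighted averages have the same limit. Convergence in mean follows because $X$ is bounded. ∎

**Theorem 1 (Almost sure and mean convergence).** On a problem in $\mathcal C(\zeta)$, both $x_N$ and $\bar x_N$ converge to $x_h^*$ almost surely and in mean in each of the following cases.

(i) Option S is used, $r$ is regular, and $\tau(1/N)=O(r_N)$.

(ii) Option P is used with $r_k=k^{-(1-1/p)}$, where $1<p<2$ and $\mathsf E\zeta^p<\infty$.

(iii) Option P is used with $r_k=\max\{k^{-1/4},\ell(k^{1/8})^{-1/2}\}$, where $\ell$ is a gauge and $\mathsf E[\zeta\ell(\zeta)]<\infty$.

*Proof.* We check the conditions of Proposition 1. In all cases, tail domination gives
$$\mathsf Es_k\le C^2\,\mathsf E\min\{1,\zeta^2/B_k^2\}.\tag{8}$$

(i) Since $s_k\le1\le V_k$, we have $V_{k+1}\le2V_k$. On every path,
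$$\sum_k\frac{s_k}{V_k^2}\le2\sum_k\Big(\frac1{V_k}-\frac1{V_{k+1}}\Big)\le2,\tag{9}$$
which proves (b).

Choose $K_0$ with $\tau(1/k)\le K_0r_k$ for all $k$. For a positive integer $m$, regularity gives $\tau(1/(mk))\le K_0r_{mk}\le K_0m^{-\beta}r_k$. This proves (c).

For (a), Lemma 1(a) gives $q(1/j)\le K_0jr_j$ for $j\ge2$. Regularity gives $r_j^2\le kr_k^2/j$ for $j\le k$. Splitting $(0,1)$ at the points $1/j$, we find
$$\mathsf E\min\Big\{1,\frac{\zeta^2}{B_k^2}\Big\}\le\frac1k+\frac1{B_k^2}\sum_{j=2}^k\frac{q(1/j)^2}{j(j-1)}\le\frac{1+2K_0^2\ln k}{k}.$$
By (8), the series $\sum_{k\ge2}s_k/\ln^3k$ has finite expectation. Kronecker's lemma yields
$$V_k=o(\ln^3k)\quad\text{a.s.}\tag{10}$$
Since $r_k\le r_1k^{-\beta}$, it follows that $\lambda_k=r_kV_k^2\to0$.

(ii) Condition (a) is clear. Here $B_k=k^{1/p}$, and comparison with an integral gives
$$\sum_k\min\{1,t^2k^{-2/p}\}\le\frac{2t^p}{2-p}.$$
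With (8), this proves (b). Hölder's inequality gives $\tau(u)\le(\mathsf E\zeta^p)^{1/p}u^{1-1/p}$, which proves (c).

(iii) Again (a) is clear. Fix $t\ge1$. If $t\le k^{1/8}$, then $t^2/B_k^2\le k^{-5/4}$. If $t>k^{1/8}$, then $r_k^{-2}\le\ell(t)$. By (6),
$$\sum_k\min\{1,t^2/B_k^2\}\le5+2t\ell(t),$$
which proves (b). Finally,
$$\tau(1/k)\le k^{-7/8}+\mathsf E\big[\zeta1_{\{\zeta>k^{1/8}\}}\big]\le k^{-7/8}+r_k^2\,\mathsf E[\zeta\ell(\zeta)]=o(r_k),$$
which proves (c). ∎

**Remark 1.** The moment in (ii) cannot be weakened for the iterates of Option P. Take $X=[-1,1]$, $f=0$, $h=\omega=x^2/2$, and $g_k=\pm\zeta_k$ with independent fair signs. If $\mathsf E\zeta^p=\infty$, the second Borel–Cantelli lemma gives $\zeta_k>2k^{1/p}$ infinitely often. At each such step $|x_{k+1}|=1$, whereas $x_h^*=0$.

## 5 Rate analysis

We now show that self-tuning costs only a constant factor when the variance is finite.

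**Theorem 2 (Inner rate).** If $r$ is regular, both options of Algorithm 1 have inner rate $r$. Moreover, under the assumptions of Theorem 1(i), $f(\bar x_N)-f^*=o(r_N\ln^6N)$ almost surely.

*Proof.* Regularity gives
$$\sum_{k\le N}r_k^{-1}\ge r_N^{-1}\sum_{k\le N}\sqrt{k/N}\ge\frac{2N}{3r_N}.$$
The sequence $W_k$ is nondecreasing, and $\Delta+\mathcal E_N\ge0$ by (4). Hence
$$f(\bar x_N)-f^*\le\tfrac32\,r_NW_N(\Delta+\mathcal E_N).\tag{11}$$
The almost sure statement follows from (10) and $\mathcal E_N\to0$.

Now let the problem have finite variance, so that $\Delta\le RC_H$. In Option P, the linear terms of $\mathcal E_N$ have mean zero. Since $kr_k^2\ge r_1^2$,
$$\mathsf E\,\mathcal E_N\le\frac\alpha{\mu_\omega}\Big(\frac{C_F^2}{r_1^2}+C_H^2\Big),$$
and (11) proves the claim.

In Option S, by (11) and the Cauchy–Schwarz inequality, it suffices to bound $W_N$ and $\mathcal E_N$ in $L^2$. We have $\mathsf E_ks_k\le C_F^2/B_k^2$, and $e^s\le1+2s$ on $[0,1]$. Conditioning successively gives
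$$\mathsf Ee^{V_N}\le\exp\Big(1+2C_F^2\sum_kB_k^{-2}\Big)<\infty .$$
This bounds $\mathsf EW_N^2=\mathsf EV_N^4$ uniformly in $N$.

Split $\mathcal E_N^f$ into three parts.

- The martingale part has $L^2$ norm at most $\sqrt2R$, by (5), (7) and (9).
- The quadratic part is at most $2\alpha/\mu_\omega$, by (7) and (9).
- The bias part is at most $RC_F^2/r_1^2$ in absolute value, because $\|\mathsf E_k\hat g_k-g_f(x_k)\|_*\le C_F^2/B_k$ and $B_k\lambda_k\ge r_1^2$.

Finally, $\|\hat g_k'\|_*\le\|g_k'\|_*$ and $\|\hat g_k'\|_*^2/k\le\|g_k'\|_*$. So $\mathcal E_N^h$ has $L^2$ norm at most $(2R+\alpha/\mu_\omega)C_H$. All these bounds depend on the problem only through $C_F$ and $C_H$. ∎

## 6 Lower bounds and exact characterizations

An algorithm with a good inner rate must react soon to a small linear tilt of the objective. On an ill-posed problem, this reaction moves its output by a fixed distance. We construct one mean-zero noise law that looks like such a tilt at infinitely many sample sizes.

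Fix noiseless functions $f_0$ and $h$ that satisfy Assumption 1 with bounded subgradients. For a random vector $\xi\in\mathcal X$, the *perturbed problem* has outer function $h$ and
$$F(x,\xi)=f_0(x)+\langle\xi,x\rangle.\tag{12}$$
An algorithm may know $f_0$ and $h$ and observe the vectors $\xi_k$ themselves. If $\xi$ is bounded, the perturbed problem has finite variance and lies in every class $\mathcal C(\zeta)$. If $\|\xi\|_*\le q(U)$, it lies in $\mathcal C(\zeta)$.

**Lemma 5 (Small tilts move the solution).** Let $f_0$ be ill-posed, with solution set $X^*$. There are $c_0>0$, closed sets $A_0,A_1\subseteq X$, and vectors $v_{\sigma,i}$ of dual norm one, for $\sigma\in\{0,1\}$ and $i\ge2$, with the following properties.

(a) $A_0\cap A_1\cap X^*=\emptyset$. If $X^*$ has more than one point, then $A_0\cap A_1=\emptyset$.

(b) Every $x\in X\setminus A_\sigma$ has optimality gap at least $2^{-i}c_0$ for the objective $f_0+2^{-i}\langle v_{\sigma,i},\cdot\rangle$.

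*Proof.* Suppose first that $X^*$ contains distinct points $z_0,z_1$. Put $c_0=\|z_1-z_0\|/3$, and choose $v$ with $\|v\|_*=1$ and $\langle v,z_1-z_0\rangle=3c_0$. Set
$$v_{0,i}=v,\qquad v_{1,i}=-v,\qquad A_\sigma=\{x\in X:\langle v_{\sigma,i},x-z_\sigma\rangle\le c_0\}.$$
The two affine forms sum to $3c_0$, so the sets are disjoint. Comparing $x$ with $z_\sigma$ proves (b).

Suppose now that $X^*=\{x^*\}$. Ill-posedness gives $c_0>0$ and points $z_i\in X$ with
$$\|z_i-x^*\|\ge3c_0,\qquad f_0(z_i)\le f_0(x^*)+2^{-i}c_0 .$$
Choose $v_{0,i}=v_{1,i}$ of dual norm one with $\langle v_{0,i},x^*-z_i\rangle=\|x^*-z_i\|$. Let $A_0=A_1=\{x\in X:\|x-x^*\|\ge c_0\}$. For $x$ outside this set, comparison with $z_i$ gives a gap of at least $-2^{-i}c_0+2^{-i}(3c_0-c_0)=2^{-i}c_0$. ∎

The next lemma is purely statistical. Its data are two measurable sets $A_0,A_1$, unit vectors $v_{\sigma,i}$ in the sample space, and a sequence of randomized statistics $\hat x_N$ of $N$ i.i.d. vectors.

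Let $\mathcal S$ be the set of mean-zero step functions on $(0,1)$ that

- have finitely many breakpoints, all rational;
- take values that are integer multiples of the vectors $v_{\sigma,i}$;
- vanish near $0$ and near $1$.

This set is countable and does not depend on any envelope. For $i\ge2$, let $J_i=(1-2^{1-i},1-2^{-i}]$.

Consider an index $\kappa=(\varphi,j)\in\mathcal S\times\{1,2,\dots\}$ and put $\sigma=j\bmod2$. Its $i$-th *test law* is the law of
$$\varphi(U)+1_{J_i}(U)\,v_{\sigma,i}.\tag{13}$$
This law has mean $2^{-i}v_{\sigma,i}$, and its support is bounded uniformly in $i$. Let $T_\kappa(i)$ be the least $N\ge i$ for which $\mathsf P(\hat x_N\in A_\sigma)\ge1-2^{-j}$ under this law. Set $T_\kappa(i)=\infty$ if there is no such $N$.

**Lemma 6 (Hiding infinitely many tilts in one law).**

(a) Suppose that an envelope $\zeta$ satisfies
$$\limsup_{i\to\infty}\,2^i\,\tau\big(1/T_\kappa(i)\big)=\infty\qquad\text{for every }\kappa.\tag{14}$$
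Then there are a mean-zero vector $\xi=\varphi_\infty(U)$ with $\|\xi\|_*\le q(U)$ and integers $N_j\uparrow\infty$ such that, under the law of $\xi$,
$$\mathsf P(\hat x_{N_j}\in A_{j\bmod2})\ge1-3\cdot2^{-j}\qquad\text{for all }j.\tag{15}$$

(b) If all $T_\kappa(i)$ are finite, there is a gauge $\ell$ such that (14) holds for every envelope with $\mathsf E[\zeta\ell(\zeta)]=\infty$. Such envelopes exist for every gauge.

*Proof.* (a) Start with $\varphi_0=0$ and $N_0=1$. Suppose that $\varphi_{j-1}\in\mathcal S$ satisfies $\|\varphi_{j-1}\|_*\le q$ and vanishes on $(0,\eta)\cup(1-\eta,1)$, where $0<\eta\le1/2$. Let $\kappa=(\varphi_{j-1},j)$ and $\sigma=j\bmod2$. By (14), we can choose $i=i_j$ so large that, with $N_j=T_\kappa(i)$,
$$2^i\tau(1/N_j)>2^{j+1},\qquad i>N_{j-1},\qquad 2^{-i}\le\frac{2^{-j}}{N_{j-1}},\qquad \frac2i<\eta .$$
In particular, $N_{j-1}<N_j<\infty$.

Put $u_j=2^{-j}/N_j$. Since $\lfloor q\rfloor\ge q/2$ and $\tau$ is concave,
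$$\int_0^{u_j}\lfloor q\rfloor\ge\tfrac12\tau(u_j)\ge2^{-j-1}\tau(1/N_j)>2^{-i}.$$
Hence there is an integer-valued step function $Y_j$, with finitely many rational breakpoints and vanishing near zero, such that
$$0\le Y_j\le q\,1_{(0,u_j]},\qquad\int_0^1Y_j=2^{-i}.$$
To obtain it, take a lower Riemann sum of the monotone function $\lfloor q\rfloor$ that exceeds $2^{-i}$, over a rational partition of a closed subinterval of $(0,u_j]$. Shorten its support until the integral equals $2^{-i}$. The new endpoint is rational.

Define
$$\varphi_j=\varphi_{j-1}+(1_{J_i}-Y_j)\,v_{\sigma,i}.$$
We have $u_j<\eta$ and $J_i\subset(1-\eta,1)$, so the three pieces have disjoint supports. Thus $\varphi_j\in\mathcal S$ and $\|\varphi_j\|_*\le q$, which completes the induction.

At each point of $(0,1)$ the sequence $\varphi_j$ is eventually constant. Its limit $\varphi_\infty$ is dominated by $q$, and has mean zero by dominated convergence.

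The function $\varphi_\infty$ differs from the test function $\varphi_{j-1}+1_{J_{i_j}}v_{\sigma,i_j}$ only on $(0,u_j]\cup\bigcup_{l>j}J_{i_l}$. This set has measure at most
$$\frac{2^{-j}}{N_j}+\sum_{l>j}\frac{2^{-l}}{N_{l-1}}\le\frac{2^{1-j}}{N_j}.$$
Generate both sample sequences from the same uniform variables, and use the same seed. The first $N_j$ samples, and therefore the outputs, agree with probability at least $1-2^{1-j}$. The definition of $N_j$ now gives (15).

(b) Enumerate the indices as $\kappa_1,\kappa_2,\dots$ and put
$$T^*(i)=\max_{l\le i}T_{\kappa_l}(i),\qquad \ell(t)=1+\#\{i\ge2:\ iT^*(i)<t\}.$$
Then $\ell$ is a gauge. If (14) fails for an envelope $\zeta$ at some index, monotonicity gives $\tau(1/T^*(i))=O(2^{-i})$. For $i\ge\mathsf E\zeta$, Markov's inequality gives $\mathsf P(\zeta>iT^*(i))\le1/T^*(i)$. By Lemma 1(b),
$$\mathsf E[\zeta\ell(\zeta)]=\mathsf E\zeta+\sum_{i\ge2}\mathsf E\big[\zeta1_{\{\zeta>iT^*(i)\}}\big]<\infty .$$
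This proves the first assertion.

For the second, given any gauge, choose increasing $t_j>1$ with $\ell(t_j)\ge2^j$. Give $t_j$ probability $2^{-j}/t_j$, and put the remaining mass at $1$. The resulting $\zeta$ has $\mathsf E\zeta\le2$ and $\mathsf E[\zeta\ell(\zeta)]=\infty$. ∎

**Theorem 3 (Lower bounds at every ill-posed problem).** Let $f_0$ be ill-posed, and consider any algorithm for the perturbed problems (12). Say that it *fails under* $\zeta$ if it is not convergent for some mean-zero $\xi$ with $\|\xi\|_*\le q(U)$.

(i) Let $r$ be any positive sequence. Suppose that for each $M$ there is $K$ such that the expected inner gap is at most $Kr_N$, for all $N$ and all laws with $\|\xi\|_*\le M$. Then the algorithm fails under every envelope with $\limsup_N\tau(1/N)/r_N=\infty$.

(ii) Suppose only that the inner gap tends to zero in probability for every bounded $\xi$. Then there is a gauge $\ell$ such that the algorithm fails under every envelope with $\mathsf E[\zeta\ell(\zeta)]=\infty$.

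If $f_0$ has more than one minimizer, the noise can be chosen so that the outputs have no limit in distribution at all.

*Proof.* Use the sets and vectors of Lemma 5. If (15) holds, the portmanteau theorem shows that any limit law of $\hat x_N$ gives mass one to both closed sets $A_0$ and $A_1$. Since $\xi$ has mean zero, the inner objective is $f_0$, and Lemma 5(a) gives all the stated failures. It remains to verify (14).

(i) Fix $\kappa=(\varphi,j)$. One constant $K$ serves all its test laws, because they are uniformly bounded. By Lemma 5(b) and Markov's inequality, the $i$-th test law gives
$$\mathsf P(\hat x_N\notin A_\sigma)\le2^iKr_N/c_0 .$$
Let $c=2^{-j}c_0/K$, and let $N\to\infty$ along a sequence with $\tau(1/N)/r_N\to\infty$. Along this sequence $r_N\to0$, so
$$i=\min\{N,\lfloor\log_2(c/r_N)\rfloor\}\to\infty .$$
For this $i$ we have $T_\kappa(i)\le N$. Since $\tau(1/N)\ge1/N$,
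$$2^i\tau\big(1/T_\kappa(i)\big)\ge\min\Big\{\frac{2^N}N,\ \frac{c\,\tau(1/N)}{2r_N}\Big\}\to\infty .$$

(ii) By Lemma 5(b), every $T_\kappa(i)$ is finite. Apply Lemma 6(b). ∎

We can now state the two main results.

**Theorem 4 (The exact trade-off).** Let $r$ be regular and let $\zeta$ be an envelope. The following are equivalent.

(i) Some algorithm with inner rate $r$ is convergent on every problem in $\mathcal C(\zeta)$.

(ii) $\mathsf E\max_{k\le N}\zeta_k=O(Nr_N)$.

(iii) Option S of Algorithm 1, which has inner rate $r$ and does not depend on $\zeta$, converges to $x_h^*$ almost surely and in mean on every problem in $\mathcal C(\zeta)$.

*Proof.* By Lemma 1(c), condition (ii) means $\tau(1/N)=O(r_N)$. So (ii) implies (iii) by Theorems 1(i) and 2, and (iii) clearly implies (i). Finally, (i) implies (ii) by Theorem 3(i), applied to $f_0=0$ and $h=(\mu_h/\mu_\omega)\omega$. ∎

**Theorem 5 (When convergence is possible at all).** For any nonempty family $\mathcal Z$ of envelopes, the following are equivalent.

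(i) One algorithm is convergent on every problem in $\bigcup_{\zeta\in\mathcal Z}\mathcal C(\zeta)$.

(ii) There is one gauge $\ell$ such that $\mathsf E[\zeta\ell(\zeta)]<\infty$ for every $\zeta\in\mathcal Z$.

(iii) Option P, with one deterministic sequence $r_k$, converges to $x_h^*$ almost surely and in mean on every problem in $\bigcup_{\zeta\in\mathcal Z}\mathcal C(\zeta)$.

These statements are false for the family of all envelopes.

*Proof.* Theorem 1(iii) shows that (ii) implies (iii), and (iii) clearly implies (i).

Assume (i), and take $f_0$ and $h$ as in the preceding proof. The algorithm is convergent on every bounded perturbation. The objective is continuous, so the gap tends to zero in probability on each of them. Theorem 3(ii) then supplies a gauge satisfying (ii). The last statement follows from the second assertion of Lemma 6(b). ∎

**Corollary 1 (The rate $N^{-1/2+\delta}$).** Let $0<\delta<1/2$ and $p=2/(1+2\delta)$.

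(a) The inner rate $N^{-1/2+\delta}$ is compatible with convergence on all of $\mathcal C(\zeta)$ if and only if $\mathsf P(\zeta>t)=O(t^{-p})$.

(b) Plain IR-SMD with $\lambda_k=k^{-1/2+\delta}$ and $\gamma_k=\alpha k^{-1/2-\delta}$ has this inner rate. It converges to $x_h^*$ almost surely on $\mathcal C(\zeta)$ whenever $\mathsf E\zeta^p<\infty$.

(c) If an algorithm has inner rate $r$ and is convergent on every $\mathcal C(\zeta)$ with $\mathsf E\zeta^p<\infty$, then $\liminf_NN^{1/2-\delta}r_N>0$. Here $r$ need not be regular, and the rate is needed only for bounded noise.

*Proof.* Note that $1/2-\delta=1-1/p$. By Lemma 1(a) and integration, $\tau(u)=O(u^{1-1/p})$ is equivalent to $q(u)=O(u^{-1/p})$. This is the tail bound in (a), so Theorem 4 proves (a). Part (b) follows from Theorems 1(ii) and 2.

For (c), suppose that $N_j^{1-1/p}r_{N_j}\le4^{-j}$ along an increasing sequence. Set
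$$\zeta=1+\sum_{j\ge1}2^{-j}N_j^{1/p}\,1_{\{U\le1/N_j\}}.$$
Minkowski's inequality gives $(\mathsf E\zeta^p)^{1/p}\le2$. Also $\tau(1/N_j)\ge2^{-j}N_j^{1/p-1}\ge2^jr_{N_j}$. Theorem 3(i) gives a contradiction. ∎

**Corollary 2 (The veto for integrable measurements).** Let $\mathcal A$ be a bounded linear operator between separable Hilbert spaces whose range is not closed, and let $\mathcal A^\dagger$ be its Moore–Penrose inverse. No sequence of estimators based on i.i.d. copies of a vector $b$ converges in probability to $\mathcal A^\dagger\mathsf E[b]$ for every integrable $b$ whose mean lies in the range of $\mathcal A$.

*Proof.* Since $\mathcal A^\dagger$ is unbounded on the range, the range contains unit vectors $v_{0,i}=v_{1,i}$ with $\|\mathcal A^\dagger v_{0,i}\|\ge2^{i+1}$. Take $A_0=A_1=\{x:\|x\|\ge1\}$.

Under each test law (13), the target has norm at least two. A consistent estimator therefore has all $T_\kappa(i)$ finite. Lemma 6 gives an integrable mean-zero law with $\mathsf P(\|\hat x_{N_j}\|\ge1)\to1$. The target under that law is zero, a contradiction. ∎

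**Remark 2.** Let $X=[0,1]$, and let a feature $a$ and label $b$ satisfy $\xi=-ba\ge-1$. The hinge loss then equals $1+\xi x$, which has the form (12). Repeat the proof of Theorem 3 with $v_{\sigma,i}=-1$, $A_0=A_1=[1/2,1]$ and $c_0=1/2$. Every law used in the construction satisfies $\xi\ge-1$. The outputs $\hat x_{N_j}$ lie in $[1/2,1]$ with probability tending to one, although the elastic net selects $x_h^*=0$. Thus both lower bounds apply to convergence to the selected solution in Example (i).

Finally, ill-posedness is essential to these lower bounds. The following is a consequence of the standard AdaGrad analysis [8] (see also [16]), and is proved in the appendix.

**Proposition 2 (No trade-off for well-posed problems).** One algorithm has inner rate $N^{-1/2}$ and converges almost surely on every well-posed problem in every class $\mathcal C(\zeta)$.

## 7 Conclusions

For ill-posed stochastic convex problems, convergence under heavy noise limits the worst-case rate under light noise. Among regular rates, the limit is the expected largest of $N$ noise samples divided by $N$, and a self-tuning IR-SMD attains it. Without a rate requirement, a common superlinear moment is necessary and sufficient.

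The upper bounds use a bounded feasible set and a known modulus $\mu_h$. Theorem 4 does not cover rates slower than every power of $N$, or rates with $\sum_k(kr_k)^{-2}=\infty$, although the necessary condition in Theorem 3 does. The lower bounds use asymmetric noise, so they do not address classes restricted to symmetric laws.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

Part (a) holds because $q$ is integrable, nonincreasing and at least one. For its last inequality, use monotonicity when $\pi\le u$ and concavity when $\pi>u$.

Since $q(v)>t$ exactly when $v<\mathsf P(\zeta>t)$, Fubini's theorem gives
$$\tau(u)=\int_0^\infty\min\{u,\mathsf P(\zeta>t)\}\,dt .$$
For (b), integrate the bound $\mathsf P(A\cap\{Y>t\})\le\min\{\mathsf P(A),\mathsf P(C\zeta>t)\}$ over $t$. For (c), put $\pi=\mathsf P(\zeta>t)$ and integrate
$$(1-e^{-1})\min\{1,N\pi\}\le1-(1-\pi)^N\le\min\{1,N\pi\}$$
over $t$. ∎

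### A.2 Proof of Lemma 2

Taking $x=x_h^*$ gives $\psi\ge0$, and $f\ge f^*$ gives $\psi\le\Delta$. The set $X$ is weakly compact, and $f$ and $h$ are weakly lower semicontinuous. So the supremum is attained at some point $z_\lambda$.

Since $\psi(\lambda)\ge0$, we have $f(z_\lambda)-f^*\le\lambda\Delta$. Every sequence $\lambda\downarrow0$ therefore has a subsequence along which $z_\lambda$ converges weakly to a point $z\in X^*$. Along this subsequence,
$$\limsup\psi(\lambda)\le h^*-\liminf h(z_\lambda)\le h^*-h(z)\le0 .$$
Hence $\psi(\lambda)\to0$. ∎

### A.3 Proof of Proposition 2

Run $x_{k+1}=\mathcal P_X(x_k,\gamma_kg_k)$ with $\gamma_k=(1+\sum_{i\le k}\|g_i\|_*^2)^{-1/2}$, and return the uniform average $\tilde x_N$ of $x_1,\dots,x_N$.

Divide (1) by $\gamma_k$ and sum. Use that $1/\gamma_k$ is nondecreasing, that $D\le L_\omega R^2/2$, and that $\sum_{k\le N}\gamma_k\|g_k\|_*^2\le2/\gamma_N$. This gives
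$$f(\tilde x_N)-f^*\le\frac{L_\omega R^2/2+1/\mu_\omega}{N\gamma_N}+\frac1N\sum_{k\le N}\langle g_k-g_f(x_k),x_h^*-x_k\rangle .$$
Under finite variance, the second term has mean zero and $\mathsf E[1/\gamma_N]\le(1+NC_F^2)^{1/2}$. Hence the inner rate is $N^{-1/2}$.

Now let the problem lie in $\mathcal C(\zeta)$. The argument for the outer samples in Proposition 1 applies to $g_k$, with envelope $C\zeta$. It shows that, almost surely, $g_k=[g_k]_k$ for all large $k$, the second term above tends to zero, and $\sum_k\|g_k\|_*^2/k^2<\infty$. Kronecker's lemma then gives $1/(N\gamma_N)\to0$.

Thus $f(\tilde x_N)\to f^*$ almost surely. For a well-posed problem, this implies convergence to the unique minimizer. ∎
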